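# Exact Gaussian Quantization over Noisy Links: Feasibility and Sharp Costs at Strong and Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Layered randomized quantization delivers a model update with exactly Gaussian error, so that compression also serves as a privacy mechanism. This guarantee presumes that the quantizer index arrives intact. We determine how far it extends to noisy links. A client holds a vector of norm at most $r$ in $\mathbb R^d$ and shares unlimited randomness with a server. After a fixed number $n$ of uses of a known finite memoryless link, without feedback, the server must output the vector plus standard Gaussian noise. This is possible if and only if some link output can arise from one input and not from another. In particular, a noisy binary symmetric link fails at every blocklength. For every feasible link we find the least $n$, to first order, in two regimes. When $r/\sqrt d\to0$ and $r\sqrt d\to\infty$, it is $r\sqrt d/\min\{C_+,C_-\}$, where $C_+$ is the link's maximal leakage and $e^{-C_-}$ is its Doeblin coefficient. When $r/\sqrt d\to\infty$, it is $d\ln(r/\sqrt d)/C_0$ if the zero-error capacity $C_0$ is positive, and $r^2/(2\kappa_d)$ otherwise. In the latter case $\kappa_1$ has a single-letter formula, and for binary-input links $\kappa_d/\kappa_1$ converges to the Goemans–Williamson constant $0.878\ldots$ as $d\to\infty$.

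**Index Terms**—Distributed Learning, Quantization, Channel Simulation, Lower Bounds, Privacy

## I. Introduction

Private distributed learning needs updates that are both short and noisy. Yan, Li, Lan, Wu and Song [1] obtain the two properties from one operation, Gaussian Layered Randomized Quantization (Gau-LRQ). Its error is exactly Gaussian for every input, and its length is logarithmic in the ratio of the input range to the noise level. Their privacy analysis rests on this exactness.

The setting of [1] is a wireless network, but its analysis treats the link as error-free. A channel code can make link errors rare. It usually cannot remove them, and an untreated error changes the law of the output. This raises a question: ***over which links can the error remain exactly Gaussian, and how many link uses does this take?***

We answer it for fixed-length codes over finite memoryless links, with unlimited shared randomness and no feedback. Let $r$ be the clipping radius divided by the noise standard deviation, and let $d$ be the dimension.

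**The first contribution is a feasibility criterion.** An exact code exists precisely when some link output rules out some input. If this holds but the zero-error capacity vanishes, as on an erasure link, the least blocklength has order $1+r\sqrt d+r^2$. The logarithmic cost of Gau-LRQ then becomes quadratic, whatever code is used.

**The second contribution is the optimal blocklength under strong noise**, where $r/\sqrt d\to0$ and $r\sqrt d\to\infty$. It is $o(d)$ on every feasible link. On a binary erasure link it is even smaller than the optimal noiseless message length divided by the Shannon capacity.

**The third contribution is the optimal blocklength under weak noise**, where $r/\sqrt d\to\infty$. The leading constant is determined by the zero-error capacity or, when that vanishes, by a geometric partition problem. For a binary erasure link with erasure probability $\eta$, as both $d$ and $r/\sqrt d$ grow, the answer is

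$$
(1+o(1))\,\frac{r^2}{2\,\alpha_{\rm GW}\ln(1/\eta)},\qquad 
\alpha_{\rm GW}=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}=0.878\ldots,
$$

where $\alpha_{\rm GW}$ is the approximation ratio of the Goemans–Williamson algorithm for Max-Cut.

## II. Related Work

Gau-LRQ builds on Wilson's multishift coupler [2] and the quantizer of Hegazy and Li [3]. Later work treats aggregation and fixed-length coding [4], as well as vector quantization [5]; see the monograph [6]. These constructions use an error-free link.

With shared randomness and vanishing error, one finite channel simulates another at the ratio of their Shannon capacities [7]. For exact simulation over a noiseless link, Cubitt, Leung, Matthews and Winter [8] showed that the rate is the logarithm of the target channel's envelope mass. Our noiseless special cases are Gaussian counterparts of that formula. The new content concerns noisy links.

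The closest earlier work is by Haddadpour, Yassaee, Beigi, Gohari and Aref [9]. They study exact simulation of one finite channel by another, prove converses through Rényi capacities and a channel diameter, and settle special binary cases. Our converses use the same data-processing principle. Oufkir and Berta [10] study channel conversion with non-signalling assistance. Merhav [11] bounds moments of the error when a real parameter is sent over a finite channel, without prescribing the error law. We know of no earlier matching bounds for exact Gaussian noise over a general finite link.

**Table I. Comparison with earlier work**

| Work | Target | Link | Result |
|---|---|---|---|
| [1]–[5] | Exact additive noise | Noiseless | Constructions and rate bounds |
| [7] | Finite channel, vanishing error | Noisy | Optimal rate |
| [8] | Finite channel, exact | Noiseless | Optimal rate |
| [9] | Finite channel, exact | Noisy | Bounds, tight in special cases |
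| This paper | Exact Gaussian noise | Any finite link | Feasibility; first-order optimum in two regimes |

## III. Preliminaries

### A. Exact Codes over a Link

In [1], each update is clipped to norm $S_2$ and decoded with error $\mathcal N(0,\sigma^2I_d)$. We rescale so that $\sigma=1$ and put $r=S_2/\sigma>0$. Let $\mathbb B$ be the Euclidean unit ball, $\phi_u$ the density of $\mathcal N(u,I_d)$, and $Z\sim\phi_0$.

The link is a stochastic matrix $W(y|x)$ on finite alphabets $\mathcal X,\mathcal Y$, with unused outputs deleted. Its smallest positive entry is $w$. The link is fixed in all asymptotic statements.

**Definition 1 (Exact Code).** A code of length $n$ consists of a shared random seed $S$, a measurable encoder $x^n(u,S)\in\mathcal X^n$, and a measurable decoder that maps $S$ and the output of $W^n$ to $\mathbb R^d$. It is *exact* if the decoded vector has density $\phi_u$ for every $u\in r\mathbb B$. The least length of an exact code is $n^*(d,r)$.

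Private randomness can be included in $S$. Exactness for each client is also necessary for an exactly Gaussian average, when $B$ clients use one code with independent seeds and links. To see this, give them the same input and take $B$th roots of characteristic functions.

### B. Link Parameters

Following Massey [12], call an output $y$ a *disprover* if $W(y|x)=0$ for some $x$. Two input words are *confusable* if they can produce the same output word.

The zero-error capacity $C_0$ [13] is the supremum of $n^{-1}\ln M$ over sets of $M$ pairwise non-confusable words of length $n$. It vanishes exactly when every two inputs are confusable. We also use

$$
C_+=\ln\sum_y\max_xW(y|x),\qquad C_-=-\ln\sum_y\min_xW(y|x).
$$

These are the maximal leakage [14] and the negative logarithm of the Doeblin coefficient [15]. Both are positive if there is a disprover, and $C_-$ may be infinite.

For a distribution $P$ on $\mathcal X$, let

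$$
J(P)=-\ln\sum_y\ \prod_{x:P(x)>0}W(y|x)^{P(x)}\in[0,\infty].
$$

This is the umlaut information of [16]. If finite, it is at most $\ln(1/w)$.

**Definition 2 (Labeling Constant).** A *random labeling* is a random map $f:\mathbb B\to\mathcal X$, jointly measurable in the point and the randomness. For a finitely supported distribution $\nu$ on $\mathbb B$, let $f_*\nu$ be its image and $\operatorname{Var}(\nu)=\mathbb E_\nu|U-\mathbb E_\nu U|^2\le1$. Define

$$
\kappa_d=\sup_f\ \inf_{\nu:\operatorname{Var}(\nu)>0}\frac{\mathbb E\,J(f_*\nu)}{\operatorname{Var}(\nu)}.
$$

### C. Converse Bounds

**Lemma 1 (Necessary Conditions).** Every exact code of length $n$ satisfies the following.

(a) $nC_+\ge r\,\mathbb E|Z|-r^2/2$ and $nC_-\ge r\,\mathbb E|Z|$.

(b) $n\ge r^2/(2\kappa_d)$.

(c) The codewords of two inputs $u,v$ are confusable with probability at most $w^{-n}e^{-|u-v|^2/8}$ over the seed.

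All proofs are in the Appendix.

## IV. Feasibility and Strong Noise

### A. Sampling with Announced Failures

A disprover allows transmissions that may fail but are never wrong. Combining this with rejection sampling gives our basic component. Below, $C$ denotes constants that depend only on $W$.

**Lemma 2 (Sampler).** Suppose that $W$ has a disprover. Let $h\ge0$ have integral $H\in[1,\infty)$, and let $0<\beta_0\le1/2$. There are a number $\beta\le\beta_0$ and a scheme using the link at most $C(1+\ln H+\ln(1/\beta_0))$ times, with the following property. For any probability density $p\le h$ chosen by the client, the server declares failure with probability exactly $\beta$. Otherwise it obtains a sample from $p$. The client can also force a failure.

The server needs a substitute output after a failure. The next lemma shows that a very rough substitute suffices.

**Lemma 3 (From Domination to Exactness).** Suppose that $W$ has a disprover, and that a code of length $m\ge0$ has output densities $g_u\le A\phi_u$ for all $u\in r\mathbb B$. Then

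$$
n^*(d,r)\le m+C(1+r\sqrt d+\ln A).
$$

**Theorem 1 (Feasibility).** If $W$ has no disprover, then $n^*(d,r)=\infty$ for all $d\ge1$ and $r>0$. Otherwise

$$
n^*(d,r)\le C(1+r\sqrt d+r^2).
$$

If in addition $C_0=0$, the reverse inequality holds with another positive constant depending only on $W$.

### B. The Table Code

Under strong noise, the cost comes from rare outputs $z$ that are almost parallel or antiparallel to $u$. Their density must be raised or lowered by a factor of up to about $e^{r\sqrt d}$. These outputs are so rare that a table of $e^{O(r\sqrt d)}$ Gaussian points hardly ever contains two of them. The client can therefore devote the whole block to one table entry.

The parameters of Algorithm 1 are fixed in Appendix C.

**Algorithm 1: Table Code**

1. **Shared:** independent points $(Z_y)_{y\in\mathcal Y^m}$ with a truncated Gaussian density $\psi$, a fixed word $x^\circ\in\mathcal X^m$, and an independent sampler from Lemma 2.
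2. **On the client:** call an entry *exceptional* if $|\langle u,Z_y\rangle|>\xi r\sqrt d$.
3. If exactly one entry $Z_y$ is exceptional:
   - with probability $a(Z_y)$, send a word maximizing $W^m(y|\cdot)$ and force the sampler to fail;
   - otherwise, send a word minimizing $W^m(y|\cdot)$ and run the sampler with density $p_u$.
4. In all other cases, send $x^\circ$ and run the sampler with density $p_u$.
5. **On the server:** output the sample if there is one. After a failure, output the table entry indexed by the received word.

**Theorem 2 (Blocklength under Strong Noise).** Suppose that $W$ has a disprover. As $r/\sqrt d\to0$ and $r\sqrt d\to\infty$,

$$
n^*(d,r)=(1+o(1))\,\frac{r\sqrt d}{\min\{C_+,C_-\}}.
$$

• **Communication.** An element-wise fixed-length code spends at least one bit per coordinate. Theorem 2 uses $o(d)$ symbols, even over a noisy link.

• **The two constants.** The constant $C_+$ limits how much the client can raise the probability of an output. The constant $C_-$ limits how much it can lower it.

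• **Comparison with capacity.** On a noiseless link the cost is $(1+o(1))r\sqrt d$ nats. On a binary erasure link, $\min\{C_+,C_-\}=\ln(2-\eta)$, which exceeds the Shannon capacity $(1-\eta)\ln2$. Rare good behavior of the link is enough to produce the rare informative Gaussian outputs.

## V. Weak Noise

Under weak noise, the difficulty is that large errors must be as unlikely as Gaussian tails. Lemma 3 reduces the problem to estimation with this tail constraint.

**Theorem 3 (Blocklength under Weak Noise).** Suppose that $W$ has a disprover. As $r/\sqrt d\to\infty$, with $d$ fixed or varying,

$$
n^*(d,r)=(1+o(1))\times
\begin{cases}
d\ln(r/\sqrt d)/C_0,& C_0>0,\\[2pt]
r^2/(2\kappa_d),& C_0=0.
\end{cases}
$$

To evaluate $\kappa_d$, write $D_s(x,x')=-\ln\sum_yW(y|x)^sW(y|x')^{1-s}$ for $0<s<1$.

**Theorem 4 (Value of the Constant).** Suppose that $W$ has a disprover and $C_0=0$.

(a) With $\mu$ ranging over distributions on $\mathcal X^2$,

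$$
\kappa_1=\sup_\mu\ \inf_{0<s<1}\frac{\sum_{x,x'}\mu(x,x')D_s(x,x')}{4s(1-s)}\in(0,\infty).
\tag{1}
$$

(b) For every $d$, $\ \alpha_{\rm GW}\kappa_1\le\kappa_d\le\kappa_1$.

(c) If $|\mathcal X|=2$, then $\kappa_d\to\alpha_{\rm GW}\kappa_1$ as $d\to\infty$.

(d) For an erasure link with $|\mathcal X|\ge4$ and erasure probability $\eta\in(0,1)$, $\ \kappa_d=\ln(1/\eta)$ for every $d$.

• **Logarithmic cost.** The scaling of Gau-LRQ survives exactly on links with positive zero-error capacity.

• **Dimension.** On the other feasible links, dimension changes the leading cost by a factor of at most $1/\alpha_{\rm GW}\approx1.138$. Parts (c) and (d) show that both bounds in (b) are sharp.

• **Max-Cut.** Each binary code symbol cuts the input ball in two. Gaussian tails require two inputs to be separated by a number of cuts proportional to their squared distance. Hyperplane rounding [17] provides such cuts. The Feige–Schechtman integrality gap [18], in its Gaussian form, shows that nothing does better in high dimension.

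## VI. Discussion

### A. Standard Links

Table II evaluates the constants for an erasure or flip probability $\eta\in(0,1)$.

**Table II. Constants for standard links**

| Link | $\min\{C_+,C_-\}$ | $\kappa_1$ | $\lim_d\kappa_d$ |
|---|---|---|---|
| Binary symmetric | no exact code | – | – |
| Binary erasure | $\ln(2-\eta)$ | $\ln(1/\eta)$ | $\alpha_{\rm GW}\ln(1/\eta)$ |
| Z-channel | $\ln(2-\eta)$ | $\frac12\ln(1/\eta)$ | $\frac12\alpha_{\rm GW}\ln(1/\eta)$ |
| $q$-ary erasure, $q\ge4$ | $\min\{\ln(q-q\eta+\eta),\ln(1/\eta)\}$ | $\ln(1/\eta)$ | $\ln(1/\eta)$ |

### B. Dynamic Budget Allocation

In [1], $B$ of $N$ clients participate in each round, and the noise level $\sigma_k$ may vary with the round $k$. With $r_k=S_2/\sigma_k$, their accountant prescribes

$$
\sum_kr_k^2=\frac{N^2\epsilon^2}{4B\ln(1/\delta)}.
$$

Take this prescription as given, and suppose that each upload uses an exact code over a feasible link with $C_0=0$. By Lemma 1(b), training takes at least

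$$
\frac{N^2\epsilon^2}{8\kappa_d\ln(1/\delta)}
$$

link uses in total, for every allocation and every number of rounds. By Theorem 3, this is attained to first order when $\min_kr_k/\sqrt d\to\infty$.

### C. Scope

The lower bounds concern exactness. If a small total variation error is acceptable, ordinary channel coding of the index works on every link of positive capacity. Our codes need the precise law of the link, and we make no claim of computational efficiency. Any privacy inherited from the Gaussian mechanism holds against observers who do not know the seed. Feedback and variable-length codes are outside the model.

## VII. Conclusion

We characterized the finite memoryless links that can carry an update with exactly Gaussian error, and found the optimal blocklength to first order under strong and weak noise. The leading constant remains open when $r/\sqrt d$ tends to a positive finite limit. So does a closed form for $\lim_d\kappa_d$ on general non-binary links.

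## Appendix

We use the standard Gaussian bounds

$$
\sqrt{\max\{d-1,d/2\}}\le\mathbb E|Z|\le\sqrt d,\qquad 
\mathbb Ee^{t(|Z|-\mathbb E|Z|)}\le e^{t^2/2}\quad(t\in\mathbb R).
$$

For $0<t\le1$, the ball $\mathbb B$ has a $t$-net of at most $(3/t)^d$ points and a $t$-separated subset of at least $t^{-d}$ points.

Two further estimates are needed. The first is a special case of McMullen's inequality [19]:

$$
\int\sup_{|u|\le r}\phi_u\le e^{r\sqrt d}.
\tag{2}
$$

Indeed, $(|z|-r)_+^2\ge|z|^2/(1+t)-r^2/t$ for $t>0$. The integral is therefore at most $(1+t)^{d/2}e^{r^2/(2t)}$, and we take $t=r/\sqrt d$.

Second, for $0<\tau<1$, completing the square bounds the density of $\mathcal N(c,\tau I_d)$ pointwise by

$$
\tau^{-d/2}\exp\!\Big(\frac{|c-u|^2}{2(1-\tau)}\Big)\,\phi_u.
\tag{3}
$$

### A. Proof of Lemma 1

Let $L_u(y)=W^n(y|x^n(u,S))$ for $y\in\mathcal Y^n$. This is the density of the pair $(S,y)$ with respect to the law of $S$ times counting measure. The decoder maps this pair to a vector with density $\phi_u$.

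For a continuous, concave, positively homogeneous function $\Psi$ on $[0,\infty)^k$, conditional Jensen's inequality gives the data-processing bound

$$
\int\Psi(\phi_{u_1},\dots,\phi_{u_k})\ \ge\ \mathbb E\sum_y\Psi(L_{u_1}(y),\dots,L_{u_k}(y)).
\tag{4}
$$

The inequality is reversed for convex $\Psi$.

**(a)** Take $\Psi=\max$ and $\Psi=\min$, and exhaust a countable dense subset of $r\mathbb B$. This yields

$$
\int\sup_u\phi_u\le e^{nC_+},\qquad \int\inf_u\phi_u\ge e^{-nC_-}.
$$

We have $\sup_u\phi_u(z)\ge\phi_0(z)e^{r|z|-r^2/2}$ and $\inf_u\phi_u(z)=\phi_0(z)e^{-r|z|-r^2/2}$. By Jensen's inequality, the first integral is at least $e^{r\mathbb E|Z|-r^2/2}$. By Gaussian concentration, the second is at most $e^{-r\mathbb E|Z|}$.

**(b)** Let $\nu$ have positive weights $\nu_j$ at points $v_j\in\mathbb B$. Take $u_j=rv_j$ and $\Psi(t)=\prod_jt_j^{\nu_j}$. The left side of (4) equals $e^{-r^2\operatorname{Var}(\nu)/2}$.

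Put $f_i(v)=x_i(rv,S)$. Since the link is memoryless,

$$
\sum_y\prod_jL_{rv_j}(y)^{\nu_j}=\exp\Big(-\sum_{i=1}^nJ((f_i)_*\nu)\Big).
\tag{5}
$$

Let $f=f_I$, with $I$ uniform on $\{1,\dots,n\}$. Jensen's inequality gives $n\,\mathbb EJ(f_*\nu)\ge r^2\operatorname{Var}(\nu)/2$. The labeling $f$ does not depend on $\nu$, so $\kappa_d\ge r^2/(2n)$.

**(c)** Take $\Psi(t_1,t_2)=\sqrt{t_1t_2}$. The left side of (4) is $e^{-|u-v|^2/8}$. The sum on the right is at least $w^n$ whenever the codewords are confusable. ∎

### B. Proofs of Lemmas 2 and 3 and Theorem 1

**Lemma 2.** Choose $x_0,x_1,y_1$ with $W(y_1|x_0)=0$ and $\lambda=W(y_1|x_1)>0$. Send one bit as $(x_1,x_0)$ or $(x_0,x_1)$. The server reads the bit from the position of $y_1$, and declares an erasure if $y_1$ is absent. This is a binary erasure link with success probability $\lambda$.

To send $b$ bits, multiply them by a shared uniform $t\times b$ matrix over $\mathbb F_2$ and send the $t$ resulting bits. The server decodes if the unerased rows have rank $b$, and otherwise declares failure. Failure is independent of the message. A union bound over nonzero kernel vectors bounds its probability by $2^b(1-\lambda/2)^t$. This is at most $\beta_0/2$ for some $t\le C(b+\ln(2/\beta_0))$.

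Now share $M=\lceil H\ln(2/\beta_0)\rceil$ independent points with density $h/H$. The client accepts a point $z$ with probability $p(z)/h(z)$. It sends the index of the first accepted point, or $0$ if there is none. The server treats $0$ as a failure, which also lets the client force one.

Each point is accepted with probability $1/H$, and the first accepted point has density $p$. No point is accepted with probability $(1-1/H)^M\le\beta_0/2$, regardless of $p$. Taking $b=\lceil\log_2(M+1)\rceil$ proves the lemma. ∎

**Lemma 3.** Note that $A\ge1$. Apply Lemma 2 with $h=2\sup_u\phi_u$ and $\beta_0=1/(2A)$. The function

$$
p_u=\frac{\phi_u-\beta g_u}{1-\beta}
$$

is a probability density bounded by $h$. Run the sampler with $p_u$, and run the given code independently. The server uses the given code's output only if the sampler fails. The resulting density is $(1-\beta)p_u+\beta g_u=\phi_u$. The length bound follows from (2). ∎

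**Theorem 1.** Without a disprover, all entries of $W$ are at least $w$. Then $L_u\le w^{-n}L_v$ for every seed, which forces $\phi_u\le w^{-n}\phi_v$. This is false for $u\ne v$.

With a disprover, apply Lemma 3 with $m=0$ and the fixed output law $\mathcal N(0,\tau I_d)$, where $\tau^{-1}=1+r/\sqrt d$. By (3), we may take $\ln A=r\sqrt d+r^2/2$. This proves the upper bound.

If $C_0=0$, all codewords are confusable. Lemma 1(c), applied to antipodal inputs of norm $r$, gives $r^2\le2n\ln(1/w)$. Lemma 1(a) then gives $r\sqrt d\le Cn$. Finally, $n\ge1$. ∎

### C. Proof of Theorem 2

Put $\ell=r\sqrt d$ and $C_*=\min\{C_+,C_-\}$. In this regime $\ell\to\infty$, $r^2=o(\ell)$ and $\ell=o(d)$. The lower bound follows from Lemma 1(a).

For the upper bound, fix $0<\xi<1/3$. The estimates below hold sufficiently far along the sequence $(d,r)$, uniformly in $u$.

**Parameters.** Let $m=\lceil(1+3\xi)\ell/C_*\rceil$. Then

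$$
\Sigma_+:=\sum_{y\in\mathcal Y^m}\max_xW^m(y|x)\ge e^{(1+3\xi)\ell},\qquad
\Sigma_-:=\sum_{y\in\mathcal Y^m}\min_xW^m(y|x)\le e^{-(1+3\xi)\ell}.
$$

Let $\mathcal D=\{z:|z|\le(1+\xi)\sqrt d\}$, and let $\psi$ be $\phi_0$ conditioned on $\mathcal D$. We have $\Pr(Z\notin\mathcal D)\le e^{-\xi^2d/2}\le1/2$. Hence, on $\mathcal D$, the ratio $\Lambda=\phi_u/\psi$ satisfies

$$
e^{\langle u,z\rangle-\xi\ell}\le\Lambda(z)\le e^{\langle u,z\rangle},\qquad |\langle u,z\rangle|\le(1+\xi)\ell.
\tag{6}
$$

Use the sampler with

$$
\beta_0=e^{-3\xi\ell},\qquad h(z)=2\phi_0(z)\big(e^{\xi\ell}+e^{r|z|}\mathbf 1_{z\notin\mathcal D}\big).
$$

By Cauchy–Schwarz and Gaussian concentration,

$$
\mathbb E\big[e^{r|Z|}\mathbf 1_{Z\notin\mathcal D}\big]\le e^{\ell+r^2-\xi^2d/4}\le1.
$$

Thus $\int h\le4e^{\xi\ell}$, and the sampler takes at most $C(1+\xi\ell)$ uses.

Let $\mathcal E=\{z\in\mathcal D:|\langle u,z\rangle|>\xi\ell\}$, and let $\mathcal E_+$ be its part where $\langle u,z\rangle>0$. Since $\psi(\mathcal E)\le4e^{-\xi^2d/2}$ and $m=o(d)$,

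$$
\gamma:=|\mathcal Y|^m\psi(\mathcal E)\le e^{-4\ell}.
$$

The probability that all entries other than a specified one are non-exceptional is

$$
\omega=(1-\psi(\mathcal E))^{|\mathcal Y|^m-1}\ge1-\gamma.
$$

**Outputs taken from the table.** Write the sub-probability density of these outputs as $t(z)\psi(z)$. It does not depend on $p_u$, because an unforced failure has probability $\beta$ for every admissible $p_u$.

For $z\in\mathcal E$, condition on $Z_y=z$ and sum over $y$. The three branches of Algorithm 1 give

$$
t(z)=\omega\,a(z)\Sigma_++\beta\omega\,(1-a(z))\Sigma_-+\beta(1-\omega).
$$

By (6), the value at $a(z)=0$ is at most

$$
\beta(\Sigma_-+\gamma)\le e^{-(1+2\xi)\ell}\le\Lambda(z).
$$

The value at $a(z)=1$ is at least $\omega\Sigma_+\ge e^{(1+\xi)\ell}\ge\Lambda(z)$. On $\mathcal E_+$, choose $a(z)\in[0,1]$ to solve the linear equation $t(z)=\Lambda(z)$. Elsewhere set $a=0$.

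The client's action does not depend on the values of non-exceptional entries. Also, the table is consulted with probability at most $\beta+\gamma$. Therefore $t$ is constant on $\mathcal D\setminus\mathcal E$, and there

$$
t\le\frac{\beta+\gamma}{1-\psi(\mathcal E)}\le e^{-2\xi\ell}\le\Lambda.
$$

We have shown that $t\psi\le\phi_u$ everywhere, with equality on $\mathcal E_+$.

**The remainder.** Set

$$
p_u=\frac{\phi_u-t\psi}{1-\int t\psi}.
$$

This is a probability density. It vanishes on $\mathcal E_+$ and is at most $2\phi_u$. Moreover, $\phi_u\le e^{\xi\ell}\phi_0$ on $\mathcal D\setminus\mathcal E_+$, and $\phi_u\le e^{r|z|}\phi_0$ outside $\mathcal D$. Hence $p_u\le h$.

The sampler supplies the output with probability $1-\int t\psi$, so the total output density is exactly $\phi_u$. The length is at most $m+C(1+\xi\ell)$. Letting $\xi\downarrow0$ completes the proof. ∎

### D. Proof of Theorem 4

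**(a) and (b).** Call the right side of (1) $\kappa_*$. It is finite because $C_0=0$ implies $D_{1/2}\le\ln(1/w)$.

Given a labeling $f$ and a unit vector $v$, let $\mu$ be the law of $(f(v),f(-v))$. The distribution with weights $s,1-s$ at $v,-v$ has variance $4s(1-s)$. Testing $f$ on these distributions gives $\kappa_d\le\kappa_*$.

Conversely, take any $\mu$ and let $\kappa$ be its infimum in (1). Suppose that a random map $b:\mathbb B\to\{0,1\}$ satisfies

$$
\Pr(b(u)\ne b(v))\ge \alpha|u-v|^2/4\quad\text{for all }u,v.
\tag{7}
$$

Draw $(X,X')\sim\mu$ independently of $b$. Label $u$ by $X$ if $b(u)=1$, and by $X'$ otherwise. Let $U,U'$ be independent with law $\nu$, and put $s=\nu(b=1)$. Then

$$
\mathbb EJ(f_*\nu)\ge4\kappa\,\mathbb E[s(1-s)]=2\kappa\Pr(b(U)\ne b(U'))\ge \alpha\kappa\operatorname{Var}(\nu).
$$

For $d=1$, a uniform threshold in $[-1,1]$ separates $u,v$ with probability $|u-v|/2$. Thus (7) holds with $\alpha=1$, and $\kappa_1=\kappa_*$. Positivity follows from Theorem 1 and Lemma 1(b).

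For general $d$, lift $u$ to the unit vector $\tilde u=(u,\sqrt{1-|u|^2})$, which does not decrease distances. Following [17], cut by a uniformly random hyperplane through the origin. Two lifted points at angle $\theta$ are separated with probability

$$
\theta/\pi\ge\alpha_{\rm GW}(1-\cos\theta)/2=\alpha_{\rm GW}|\tilde u-\tilde v|^2/4.
$$

So (7) holds with $\alpha=\alpha_{\rm GW}$.

**(c)** We use the following form of Borell's theorem [20], [21]. Let $G,G'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $(\cos\theta)I_d$, where $\pi/2\le\theta\le\pi$. Then every measurable $b:\mathbb R^d\to\{0,1\}$ satisfies $\Pr(b(G)\ne b(G'))\le\theta/\pi$.

Take the angle $\theta\approx2.331$ that attains $\alpha_{\rm GW}$. Put $U=G/|G|$ and $V=G'/|G'|$. By the law of large numbers, $\mathbb E|U-V|^2\to2(1-\cos\theta)$ as $d\to\infty$.

Let a labeling $f$ have infimum $\kappa$ in Definition 2. Test it on the distribution with weights $s,1-s$ at $U,V$, and average over this exchangeable pair. With $\bar D_s=(D_s(0,1)+D_s(1,0))/2$, we obtain

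$$
\kappa\,s(1-s)\,\mathbb E|U-V|^2\le\bar D_s\Pr(f(U)\ne f(V))\le\bar D_s\,\theta/\pi.
$$

Therefore $\limsup_d\kappa_d\le\alpha_{\rm GW}\bar D_s/(4s(1-s))$ for every $s$. By (1), the infimum of the right side is at most $\alpha_{\rm GW}\kappa_1$. Part (b) gives the reverse inequality.

**(d)** Here $J(P)=\ln(1/\eta)$ unless $P$ is a point mass. Thus $\kappa_1=\ln(1/\eta)$ by (1).

Label each lifted point by its sides of two independent random hyperplanes. Let $c$ be the mean of the lift of $\nu$, so that $\operatorname{Var}(\nu)\le1-|c|^2$. Consider the spherically convex set of unit normals having nonnegative inner product with every lifted support point. If it contains a cap of angular radius $t$, averaging the inner products with the cap's center gives $\sin t\le|c|$.

Bezdek and Schneider [22] proved that a spherically convex body of inradius $t$ has normalized measure at most $t/\pi$. One hyperplane therefore leaves the support uncut with probability at most $(2/\pi)\arcsin|c|\le|c|$. Both do so with probability at most $|c|^2$. Consequently,

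$$
\mathbb EJ(f_*\nu)\ge(1-|c|^2)\ln(1/\eta)\ge\operatorname{Var}(\nu)\ln(1/\eta).
$$

Together with (b), this proves (d). ∎

### E. Proof of Theorem 3

Put $\rho=r/\sqrt d\to\infty$.

**Case $C_0>0$.** Cover $r\mathbb B$ by at most $(3\rho)^d$ balls of radius $\sqrt d$. A zero-error code identifies a ball containing $u$ in $(1+o(1))d\ln\rho/C_0$ uses. Theorem 1, applied to the offset from its center, completes an exact code with $O(d)$ further uses.

For the converse, assume $n\le d\ln\rho/C_0$, since otherwise there is nothing to prove. Choose $M=\lceil(\rho/\ln\rho)^d\rceil$ inputs at mutual distance at least $\sqrt d\ln\rho$. By Lemma 1(c), the probability that some two of their codewords are confusable is at most

$$
M^2w^{-n}e^{-d(\ln\rho)^2/8}=\exp\big(O(d\ln\rho)-d(\ln\rho)^2/8\big)<1.
$$

Some seed therefore gives a zero-error code of size $M$. It follows that $nC_0\ge d(\ln\rho-\ln\ln\rho)$.

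**Case $C_0=0$.** The lower bound is Lemma 1(b). For the upper bound, fix $0<\xi<1/2$ and let $k=\lceil1/\xi\rceil$.

Let $\mathcal V$ be a $\xi$-net of $\mathbb B$ with at most $(3/\xi)^d$ points. Let $\mathcal P$ be the set of empirical distributions of $k$-tuples from $\mathcal V$. Then $\ln|\mathcal P|\le kd\ln(3/\xi)=o(r^2)$.

*Step 1: the codebook.* Choose a random labeling $f$ whose infimum in Definition 2 is at least $(1-\xi)\kappa_d$. Put $m=\lceil r^2/(2\kappa_d)\rceil$. By Theorem 4, $m=\Theta(r^2)$ uniformly in $d$.

Draw $m$ independent copies of $f$, followed by $m'=\lceil\xi r^2\rceil$ independent uniformly random maps $\mathcal V\to\mathcal X$. Call these $f_1,\dots,f_{m+m'}$. We claim that, with positive probability,

$$
\sum_iJ((f_i)_*\nu)\ge\frac{r^2}{2}\operatorname{Var}(\nu)-2\xi r^2\quad\text{for all }\nu\in\mathcal P.
\tag{8}
$$

Fix $\nu\in\mathcal P$. Suppose first that some labeling of its support has $J=\infty$. Each of the last $m'$ maps agrees with that labeling with probability at least $|\mathcal X|^{-k}$. So (8) fails for $\nu$ with probability at most $\exp(-m'|\mathcal X|^{-k})$.

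Otherwise every term lies in $[0,\ln(1/w)]$. The first $m$ terms have total mean at least $(1-\xi)r^2\operatorname{Var}(\nu)/2$. Hoeffding's inequality bounds the failure probability by $\exp(-2\xi^2r^4/(m\ln^2(1/w)))$.

Both bounds are at most $e^{-c_\xi r^2}$, with $c_\xi>0$ independent of $d$. A union bound proves the claim. Fix maps satisfying (8), and give $v\in\mathcal V$ the codeword $(f_i(v))_i$.

*Step 2: the estimator.* Let $L_v(y)$ be the probability of receiving the word $y$ from the codeword of $v$. For each word that can be received, define

$$
\Gamma(y)=\min_{c\in\mathbb B}\ \max_{v:L_v(y)>0}\Big[\ln L_v(y)+\frac{r^2}{2}|c-v|^2\Big],
$$

and let $c(y)$ be a minimizer. By the minimax theorem,

$$
\Gamma(y)=\max_\nu\Big[\sum_v\nu(v)\ln L_v(y)+\frac{r^2}{2}\operatorname{Var}(\nu)\Big],
$$

where $\nu$ ranges over distributions on $\{v:L_v(y)>0\}$.

Following Maurey's empirical method [23], replace a maximizing $\nu$ by the empirical distribution of $k$ independent samples from it. In expectation, the first term is unchanged and the variance is multiplied by $1-1/k$. Some member of $\mathcal P$ therefore has value at least $\Gamma(y)-\xi r^2/2$. Hence

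$$
e^{\Gamma(y)}\le e^{\xi r^2/2}\sum_{\nu\in\mathcal P}e^{r^2\operatorname{Var}(\nu)/2}\prod_{v:\nu(v)>0}L_v(y)^{\nu(v)}.
$$

Sum over $y$, using the product identity (5) and then (8). For large $\rho$ and every $v\in\mathcal V$,

$$
\sum_yL_v(y)\,e^{r^2|c(y)-v|^2/2}\le\sum_ye^{\Gamma(y)}\le|\mathcal P|\,e^{5\xi r^2/2}\le e^{3\xi r^2}.
\tag{9}
$$

*Step 3: exactness.* Given $u$, send the codeword of a point $v\in\mathcal V$ with $|u/r-v|\le\xi$. Let the server draw from $\mathcal N(rc(y),\xi I_d)$.

The points $c(y)$, $v$ and $u/r$ all lie in $\mathbb B$. Thus

$$
|c(y)-u/r|^2\le|c(y)-v|^2+4\xi,\qquad |c(y)-u/r|^2\le4.
$$

Using $(1-\xi)^{-1}\le1+2\xi$, we get

$$
\frac{|rc(y)-u|^2}{2(1-\xi)}\le\frac{r^2}{2}|c(y)-v|^2+6\xi r^2.
$$

By (3) and (9), the output density satisfies

$$
g_u\le\xi^{-d/2}e^{9\xi r^2}\phi_u\le e^{10\xi r^2}\phi_u
$$

for large $\rho$. Lemma 3 now gives

$$
n^*(d,r)\le m+m'+C(1+r\sqrt d+10\xi r^2).
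$$

Since $r\sqrt d=o(r^2)$ and $\kappa_d\le\kappa_1<\infty$, the right side is at most $(1+C\xi+o(1))\,r^2/(2\kappa_d)$. Letting $\xi\downarrow0$ completes the proof. ∎
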